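# Where the Butterfly Effect Begins: Critical Learning Rates and Sample Sizes for Cloning Linear Systems of High Effective Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block et al. (2024) traced unstable rollouts in behavior cloning to SGD noise amplified by feedback, and proposed iterate averaging as a remedy. We determine how much noise a feedback loop tolerates, and how far any remedy can go, for linear dynamics, linear policies and Gaussian label noise. For every stable expert loop whose effective rank is large compared with an explicit polylogarithmic quantity, we find two thresholds up to a factor $1+o(1)$. The first is a *critical learning rate*. After burn-in, an iterate of small-step SGD is, with high probability, stable below it and exponentially costly above it, however much data is available. The second is a *critical sample size*. Least squares is stable above it. Below it, every learner that outputs a linear policy fails on some system with the same thresholds and sufficiently many redundant actuators. Both results follow from a two-sided, non-asymptotic estimate of the spectral radius of $A+BGV^{1/2}$, where $G$ is a real Gaussian matrix and the deterministic matrices need not be normal or bounded.

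## 1 Introduction

A cloned policy is trained to predict one action, but it is deployed in a loop where each prediction determines the next input. Block et al. (2024) showed that this loop can turn negligible fluctuations of SGD into failed rollouts. They named the effect *gradient variance amplification* (GVA) and found that a *stabilizer*, such as an exponential moving average (EMA) of the weights, largely removes it.

Their analysis of the loop concerns worst-case perturbations. One linear system amplifies a small error exponentially, while non-expansive systems tolerate errors of order $1/H$ over horizon $H$ (their Propositions C.1 and C.2). Their analysis of SGD and EMA concerns a separate problem of horizon one. Since the errors of SGD are random, these results leave open whether training ever finds the harmful perturbations. We therefore ask:

> *At what noise level does a given feedback loop break, and when does it become impossible for any stabilizer to prevent this?*

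### 1.1 Contributions

We work with linear dynamics, linear policies and Gaussian label noise. Let $A$ be the expert's closed-loop matrix, $B$ the input matrix, $\sigma^2$ the label variance, $b$ the batch size and $\Sigma$ the second moment of the training states. The thresholds are

$$
\eta_c=\frac{2b}{\sigma^2\max_{|z|=1}\|(zI-A)^{-1}B\|_F^2},\qquad 
N_c=\sigma^2\max_{|z|=1}\|\Sigma^{-1/2}(zI-A)^{-1}B\|_F^2 .
$$

**A threshold for random perturbations.** Theorem 1 locates the spectral radius of a loop under a Gaussian error in the policy. The relative width of the undecided window is a polylogarithmic factor divided by the square root of an effective rank. The main difficulty is the lower bound, which must produce an unstable eigenvalue for an arbitrary non-normal system.

**The onset of GVA.** Theorem 2 shows that, for large effective rank and after burn-in, small-step minibatch SGD loses closed-loop stability at learning rate $\eta_c$. Worst-case analysis cannot predict this value. Two systems with the same worst-case tolerance $1/H$ can have critical learning rates that differ by a factor of order $H$.

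**A limit for all stabilizers.** Theorem 3 shows that, again for large effective rank, no learner with a linear output improves on $N_c$, even in the leading constant. This bound is minimax over systems with the given $A$ and $BB^\top$, and it uses redundant actuators. Least squares attains $N_c$. So does tail-averaged SGD after burn-in, when the minibatches share a second moment.

### 1.2 Related work

Sufficient conditions for stable imitation usually bound the norm of the policy error (Tu et al., 2022; Zhang et al., 2023), in the spirit of the stability radius (Hinrichsen and Pritchard, 1986). Simchowitz et al. (2025) construct nonlinear imitation problems with exponential compounding error. Block and Zhang (2025) prove lower bounds for stabilizers, measured in squared parameter error. These works do not give a matching stability threshold for each system.

The Frobenius criterion has a history in random matrix theory, starting from the scalar-mean model of May (1972). The closest work is Ahmadian et al. (2015). Using diagrammatic methods, they derive the limiting eigenvalue density of our ensemble, including this criterion for its support and our equation (2). They point out that the criterion can fail for strongly non-normal matrices, and that the limiting density misses outliers, which can decide stability. Bordenave and Capitaine (2016) and Campbell et al. (2024) control outliers rigorously for additive i.i.d. noise, under boundedness and regularity assumptions on the deterministic part. Han (2025) gives non-asymptotic upper bounds for centered matrices with independent entries, and asymptotic lower bounds for symmetric doubly stochastic variance profiles.

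To our knowledge, Theorem 1 is the first two-sided finite-size estimate that holds for all $A$, $B$ and $V$. Techniques that we borrow are credited where they are used.

## 2 Preliminaries

**Linear behavior cloning.** The dynamics are $x_{h+1}=A_0x_h+Bu_h$, with $x_h\in\mathbb R^d$, $u_h\in\mathbb R^m$ and $B\neq0$. The expert plays $u=K^\star x$, and $A=A_0+BK^\star$ has spectral radius $\rho(A)<1$. A gain $K$ has closed loop $A_K=A+B(K-K^\star)$. For $x_0\sim\mathcal N(0,I)$, its reward is

$$J_H(K)=-\mathbb E\sum_{h=0}^H\|x_h\|^2=-\sum_{h=0}^H\|A_K^h\|_F^2 .$$

We call $K$ *stable* if $\rho(A_K)<1$, in which case $J_H(K)$ is bounded in $H$. For $\tau\ge2$, we say that $K$ *explodes at rate $1/\tau$* if $\rho(A_K)>1+1/\tau$. In that case $J_H(K)\le-e^{H/\tau}$ for all $H$.

**Data.** The learner sees states $x_i$ from expert rollouts, with labels $u_i=K^\star x_i+\xi_i$. The $\xi_i\sim\mathcal N(0,\sigma^2I)$ are independent recording errors and do not enter the dynamics. We condition on the states throughout.

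**Gaussian errors.** We write $G$ for a matrix of independent real $\mathcal N(0,1)$ entries. Thus $GV^{1/2}$ has independent rows with covariance $V$. For $V\succeq0$ and $r>\rho(A)$, define

$$M_V(z)=V^{1/2}(zI-A)^{-1}B,\qquad \Phi_r(V)=\max_{|z|=r}\|M_V(z)\|_F,\qquad \phi_r(V)=\max_{|z|=r}\|M_V(z)\|_{\rm op}.$$

Both maxima depend on $B$ only through $BB^\top$. Both are nonincreasing in $r$, by the maximum principle. We omit the subscript when $r=1$.

**Rank, memory and window.** Fix $\delta\in(0,1/2)$ and put $\ell=\log(2d/\delta)$. For $V\succ0$, the *effective rank* is $\mathsf k(V)=\Phi(V)^2/\phi(V)^2\in[1,d]$. The *memory* $\tau(V)$ is the least $\tau\ge2$ such that

$$\Phi_{(1+1/\tau)^2}(V)\ge\Phi(V)-\phi(V).$$

Appendix C.1 shows that $\tau(V)\le3\sqrt d\,\max_{|z|=1}\|V^{1/2}(zI-A)^{-1}V^{-1/2}\|_{\rm op}$. The *window* is

$$\omega(V)=C_1\log\tau(V)\,\sqrt{\ell/\mathsf k(V)},$$

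where $C_1$ is an absolute constant. All three quantities are unchanged when $V$ is rescaled. "Large effective rank" means that $\omega$ is small, that is, $\mathsf k\gg\ell\log^2\tau$.

## 3 Locating GVA: a critical noise level

### 3.1 Random errors are governed by the Frobenius norm

**Theorem 1 (Threshold for Gaussian errors).** *There is an absolute constant $C$ with the following property. Let $V,V'\succeq0$, $r>\rho(A)$ and $\widehat A=A+BG\,V'^{1/2}$.*

*(a) Suppose that $V'\succeq V$ and that, for some $\epsilon\in(0,1]$,*

$$\Phi_{(1+\epsilon)r}(V)\ge1+C\phi_r(V)\log(2/\epsilon)\sqrt\ell .$$

*Then $\rho(\widehat A)>r$ with probability at least $1-\delta$.*

*(b) Suppose that $V'\preceq V$ and $\Phi_r(V)\le1-C\phi_r(V)\sqrt\ell$. Then, with probability at least $1-\delta$, we have $\rho(\widehat A)<r$ and*

$$\sum_{h\ge0}r^{-2h}\|V^{1/2}(\widehat A^h-A^h)\|_F^2\le\frac{512}{\delta}\Big(\frac{\Phi_r(V)}{1-\Phi_r(V)}\Big)^2\sum_{h\ge0}r^{-2h}\|V^{1/2}A^h\|_F^2 .$$

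Up to the stated errors, the growth rate of the rollout is the solution $r$ of $\Phi_r(V)=1$. For $V\succ0$ and $r=1$, part (b) also shows that the imitator tracks the expert with no dependence on the horizon.

The idea behind (a) is that a stable loop makes $\log|\det(I-GM_{V'}(z))|^2$ harmonic outside the unit disc. We show that this random function is typically within $O(\log(2d))$ of an explicit potential. We then show that above the threshold the potential has too much curvature to be that close to a harmonic function. All proofs are in the appendices.

For learning algorithms, we use the following form, which allows a small bias.

**Corollary 3.1.** *Let $V\succ0$ and $K-K^\star=\bar E+GV'^{1/2}$, where $\bar E$ is deterministic and $\phi(I)\|\bar E\|_{\rm op}\le\beta\le1/2$. Each conclusion below holds with probability at least $1-\delta$.*

*(a) If $V'\succeq V$ and $(1-\omega(V))\Phi(V)\ge1+\beta$, then $K$ explodes at rate $1/\tau(V)$.*

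*(b) If $V'\preceq V$ and $(1+\omega(V))\Phi(V)\le1-\beta$, then $K$ is stable.*

### 3.2 The critical learning rate of SGD

Consider one-pass minibatch SGD on the square loss, started from a fixed $K_0$:

$$K_t=K_{t-1}-\frac\eta b\sum_{i\in\mathcal B_t}(K_{t-1}x_i-u_i)x_i^\top. \tag{1}$$

Put $S_t=\frac1b\sum_{i\in\mathcal B_t}x_ix_i^\top$ and $\Pi_t=(I-\eta S_1)\cdots(I-\eta S_t)$.

**Theorem 2 (Critical learning rate).** *Let $\eta_c=2b/(\sigma^2\Phi(I)^2)$ and assume $\omega=\omega(I)<1$. Let $\alpha\in(0,1/2]$. Suppose that the steps are small and burn-in is complete, in the sense that*

$$\max_{t\le T}\eta\|S_t\|_{\rm op}\le\alpha,\qquad \|\Pi_T\|_{\rm op}\le\frac{\alpha}{1+\phi(I)\|K_0-K^\star\|_{\rm op}} .$$

*Each conclusion below holds with probability at least $1-\delta$.*

*(a) If $\eta\ge(1-\alpha)^{-3}(1-\omega)^{-2}\,\eta_c$, then $K_T$ explodes at rate $1/\tau(I)$.*

*(b) If $\eta\le(1-\alpha)^3(1+\omega)^{-2}\,\eta_c$, then $K_T$ is stable.*

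The states may be dependent and anisotropic. The proof shows that the noise in $K_T$ is nearly isotropic regardless, with variance close to $\eta\sigma^2/(2b)$ per entry. Its contribution to the cloning loss is therefore nearly linear in $\eta$ on both sides of $\eta_c$.

> **(R1) Under these conditions, GVA has a sharp onset that the cloning loss does not reveal.** For small $\alpha$ and $\omega$, stable and unstable checkpoints can both be likely only when $\eta\approx\eta_c$.

### 3.3 Worst-case sensitivity does not predict the onset

**Example 3.2.** Let $B=I$ and $A=aO$, where $a=1-1/H$ and $O$ is either the identity or the cyclic shift of the coordinates. In both systems $\phi(I)=H$, and the smallest destabilizing error has operator norm $1/H$. The expert's state at each time also has the same law in both.

For the identity, $\Phi(I)^2=dH^2$. For the shift, the expansion $(zI-aO)^{-1}=(z^d-a^d)^{-1}\sum_{j<d}z^{d-1-j}a^jO^j$ gives

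$$\Phi(I)^2=\frac d{1-a^2}\cdot\frac{1+a^d}{1-a^d}.$$

Take $d=H^2\to\infty$ with $\delta$ fixed. Then the last expression is asymptotic to $dH/2$, and $\omega(I)\to0$ in both systems. Their critical learning rates differ by a factor asymptotic to $2H$. Since $\|G\|_{\rm op}\sim2\sqrt d$, the SGD noise at the threshold has operator norm about $2/H$ for the identity and $\sqrt{8/H}$ for the shift.

> **(R2) For SGD noise, the tolerance $1/H$ of Block et al. has the right order in one of these systems and improves to $1/\sqrt H$ in the other.**

## 4 The limits of stabilization: a critical sample size

### 4.1 A lower bound for every learner

Fix $A$ and a nonzero $W\succeq0$. An *instance* is a pair $(B,K^\star)$ with $BB^\top=W$ and open-loop matrix $A_0=A-BK^\star$. All instances have the same expert state trajectories and the same values of $\Phi$, $\tau$ and $\omega$. A *learner* is any randomized map from the labeled data to a gain matrix. It may depend on $A$, $W$ and $\sigma$. This covers every combination of optimizer, schedule, weight-space stabilizer and offline checkpoint selection.

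**Theorem 3 (Critical sample size).** *Fix states with $\Sigma=\frac1N\sum_{i=1}^Nx_ix_i^\top\succ0$. Let $N_c=\sigma^2\Phi(\Sigma^{-1})^2$ and assume $\omega=\omega(\Sigma^{-1})<1$.*

*(a) Suppose that $N<(1-\omega)^2N_c$ and that the number of actions $m$ is at least a constant $m_0(d,\delta)$. Then every learner has an instance on which its output explodes at rate $1/\tau(\Sigma^{-1})$ with probability at least $1-2\delta$.*

*(b) Suppose that $N\ge(1+\omega)^2N_c$. Then on every instance, for every $m$, least squares is stable with probability at least $1-\delta$.*

Redundant actuators are unnecessary for unbiased linear learners, meaning $K=\sum_iu_iv_i^\top$ for fixed vectors with $\sum_ix_iv_i^\top=I$. Their row covariance is at least $\sigma^2\Sigma^{-1}/N$ by the Gauss–Markov theorem. Corollary 3.1(a) then shows that they fail on every instance when $N<(1-\omega)^2N_c$.

### 4.2 How close does iterate averaging come?

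The following standard variance calculation is in the spirit of Polyak and Juditsky (1992).

**Proposition 4.1.** *Suppose that $S_t=\Sigma\succ0$ for all $t$ and $\eta\|\Sigma\|_{\rm op}\le1$.*

*(a) For $\gamma\in(0,1]$, the error of the EMA $\widetilde K_t=(1-\gamma)\widetilde K_{t-1}+\gamma K_t$ converges in law to $G\,v_\gamma(\Sigma)^{1/2}$, where*

$$v_\gamma(\lambda)=\frac{\eta\sigma^2}{b(2-\eta\lambda)}\cdot\frac\gamma{2-\gamma}\cdot\frac{1+(1-\gamma)(1-\eta\lambda)}{1-(1-\gamma)(1-\eta\lambda)} .$$

*(b) The error of the average of $K_{T_0+1},\dots,K_T$ has the law of $\bar E+GV'^{1/2}$, with*

$$\|\bar E\|_{\rm op}\le(1-\eta\lambda_{\min}(\Sigma))^{T_0}\|K_0-K^\star\|_{\rm op},\qquad V'\preceq\frac{\sigma^2}{b(T-T_0)}\Sigma^{-1}.$$

By Corollary 3.1, the stationary EMA has its threshold at $\Phi(v_\gamma(\Sigma))=1$, up to the corresponding window. For small $\gamma$ and $\eta\lambda$,

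$$v_\gamma(\lambda)\approx\frac{\eta\sigma^2}{2b}\cdot\frac{\gamma}{\gamma+\eta\lambda}.$$

Thus EMA gives little protection in directions with $\eta\lambda\ll\gamma$.

For the tail average, choose $T_0$ so that $\phi(I)\|\bar E\|_{\rm op}\le\beta\le1/2$. The average is then stable with probability at least $1-\delta$ once $b(T-T_0)\ge(1+\omega(\Sigma^{-1}))^2(1-\beta)^{-2}N_c$. This holds even when $\eta>\eta_c$.

> **(R3) In this setting, and for large effective rank, $N_c$ separates algorithmic from statistical instability.** With more than $N_c$ samples after burn-in, averaging repairs SGD. With fewer than $N_c$ samples in total, no learner is reliable over all instances.

### 4.3 Are the error terms necessary?

The factor $\sqrt{\log d}$ in Theorem 1(b) is necessary. Rider and Sinclair (2014) show that a $d\times d$ real Gaussian matrix has $\rho(G)=\sqrt d+(\frac12+o(1))\sqrt{\log d}$ in probability. Take $A=0$, $B=I$ and $V'=V=\phi^2I$ with $1/\phi=\sqrt d+\frac14\sqrt{\log d}$. Then $\Phi=1-\frac14\phi\sqrt{\log d}$, yet the loop is unstable with probability tending to one.

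In Theorem 1(a), the factor $\log(2/\epsilon)$ cannot be replaced by a constant or by any power of $\log d$.

**Proposition 4.2 (Stability far above the threshold).** *For every $n$, there are a stable $A$, a matrix $B$ and a matrix $V\succeq0$, in dimension $d=O(n^5)$, with $\phi(V)=1$ and $\Phi(V)=\sqrt n$, such that $\rho(A+BGV^{1/2})<1$ with probability at least $0.99$.*

## 5 Discussion and conclusion

For linear loops of large effective rank, a single norm determines both when SGD noise becomes destructive and how much data a remedy needs. Several questions remain.

**Sharper windows.** We do not know the optimal dependence on $\epsilon$ in Theorem 1(a). Nor do we know whether Theorem 3(a) holds with $m=d$.

**Beyond linear policies.** The experiments of Block et al. use nonlinear dynamics, neural policies and noiseless labels, and our theorems do not cover them. The results do suggest measuring the Frobenius norm of the linearized loop. Our lower bound also leaves room for policies that adapt during deployment.

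## Appendix A. Proof of Theorem 1(a)

The law of $BG$ depends only on $BB^\top$. In Appendices A and B we therefore replace $B$ by $(BB^\top)^{1/2}$, so that all matrices are $d\times d$.

### A.1 A deterministic potential

For a complex matrix $M$ with singular values $s_i$, define

$$L(M,t)=\log\det(I+tM^*M),\qquad \Psi(M)=\max_{t\ge0}\{L(M,t)-t\}.$$

The unique maximizer $t=t(M)$ is zero if $\|M\|_F\le1$. Otherwise it solves

$$\sum_i\frac{s_i^2}{1+ts_i^2}=1. \tag{2}$$

Put $p_i=ts_i^2/(1+ts_i^2)$ and $q(M)=(\sum_ip_i^2)^{1/2}$. In both cases $\sum_ip_i=t$, so $q^2\le t\le d$.

**Lemma A.1.** *If $M^*M\succeq M_0^*M_0$ and $\|M_0\|_F>1$, then $q(M)\ge(\|M_0\|_F-1)/\|M_0\|_{\rm op}$.*

*Proof.* Increasing the singular values increases the solution of (2), and hence every $p_i$. We may therefore take $M=M_0$. By (2) and Cauchy–Schwarz,

$$\|M\|_F(\|M\|_F-1)\le\|M\|_F^2-1=\sum_is_i^2p_i\le\|M\|_{\rm op}\|M\|_F\,q(M).\qquad\square$$

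### A.2 The log-determinant is close to the potential

**Lemma A.2.** *For every $M\in\mathbb C^{d\times d}$, the variable $Z=\log|\det(I-GM)|^2-\Psi(M)$ satisfies $\mathbb Ee^{|Z|/14}\le11d$.*

The upper tail uses the orthogonality of minors, as in Bordenave et al. (2022). The lower tail uses a finite-dimensional inequality modeled on the Hamilton–Jacobi equations for regularized determinants of Burda et al. (2014) and Driver et al. (2022).

*Proof.* By continuity and Fatou's lemma, we may assume that $M$ is invertible. Fix $x\ge0$.

*Step 1: upper tail.* Distinct minors of $G$ are orthogonal in $L^2$, and a $k\times k$ minor has second moment $k!$. Expanding into principal minors and applying Cauchy–Binet gives

$$\mathbb E|\det(I-GM)|^2=\sum_{k=0}^dk!\,\mathsf e_k,$$

where $\mathsf e_k$ is the $k$th elementary symmetric polynomial in the $s_i^2$. For $k\ge1$ we have $k^k\mathsf e_k\le e^{L(M,k)}\le e^{\Psi+k}$ and $k!\le ek(k/e)^k$. The sum is thus at most $4d^2e^\Psi$. Markov's inequality gives $Z\le x+\log(4d^2)$ with probability at least $1-e^{-x}$.

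*Step 2: a differential inequality.* For a real matrix $Y$ and $\kappa>0$, let

$$X=M^{-1}-Y,\qquad R=(X^*X+\kappa I)^{-1},\qquad \nu=\operatorname{tr}R,$$

$$F(Y,\kappa)=\log\det(X^*X+\kappa I)+\log|\det M|^2.$$

Then $F(0,\kappa)=L(M,\kappa)$, $F(G,0)=\log|\det(I-GM)|^2$ and $\partial_\kappa F=\nu$. Differentiating in the real variable $Y_{ij}$ gives

$$\partial_{ij}F=-2\operatorname{Re}(XR)_{ij},\qquad \tfrac12\partial_{ij}^2F=R_{jj}\big(1-(XRX^*)_{ii}\big)-\operatorname{Re}\big[(XR)_{ij}^2\big].$$

Now $\operatorname{tr}(XRX^*)=d-\kappa\nu$ and $\|XR\|_F^2\le\nu$. Hence $\frac12\|\nabla F\|^2\le2\nu$ and $\frac12\Delta F\ge\kappa\nu^2-\nu$.

Let $\kappa(s)>0$ be a smooth path on $[0,1]$, and put $f(s)=\mathbb Ee^{-F(\sqrt sG,\kappa(s))}$. The function $e^{-F}$ and its first two derivatives are bounded along this path. Gaussian integration by parts therefore yields

$$f'(s)=\mathbb E\Big[e^{-F}\big(\tfrac12\|\nabla F\|^2-\tfrac12\Delta F-\kappa'\nu\big)\Big]\le\mathbb E\Big[e^{-F}\big((3-\kappa')\nu-\kappa\nu^2\big)\Big]\le\frac{(3-\kappa')^2}{4\kappa}f(s).$$

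Let $t=t(M)$ and $\iota\in(0,1]$. Choose $\kappa=tv^2+3v$, where $v=1-s+\iota$. The last coefficient then equals $t+3/v$. Since $\kappa(0)\ge t$, we have $f(0)\le e^{-\Psi-t}$. Integrating gives

$$\mathbb Ee^{-F(G,\kappa(1))}\le(2/\iota)^3e^{-\Psi},\qquad \kappa(1)\le4d\iota. \tag{3}$$

*Step 3: removing the regularization.* For $X=M^{-1}-G$,

$$F(G,\kappa(1))-F(G,0)\le\kappa(1)\|X^{-1}\|_F^2=\kappa(1)\sum_j\mathrm{dist}_j^{-2}.$$

Here $\mathrm{dist}_j$ is the distance from column $j$ of $X$ to the span of the others, and the equality is the negative second moment identity (Tao and Vu, 2010).

Condition on the other columns and take a complex unit normal to their span. Its inner product with column $j$ has a real or imaginary part that is Gaussian with variance at least $1/2$. Thus $\mathbb P(\mathrm{dist}_j\le y)\le2y$.

Take $y=e^{-x}/(2d)$ and $\iota=y^2/(4d^2)$. The displayed difference is then at most $1$ with probability at least $1-e^{-x}$. Combining this with (3) and Markov's inequality gives

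$$Z\ge-1-x-3\log(32d^4e^{2x})\ge-7x-12\log(ed)$$

with probability at least $1-2e^{-x}$.

Together with Step 1, this shows that $\mathbb P(|Z|>7x+12\log(ed))\le3e^{-x}$. Integrating gives $\mathbb Ee^{|Z|/14}\le4(ed)^{6/7}\le11d$. $\square$

### A.3 The potential has curvature

**Lemma A.3.** *Let $M(\zeta)$ be holomorphic on the unit disc, and put $U=\Psi(M(\zeta))$ and $q=q(M(\zeta))$. Then $\nabla U$ and $q$ are locally Lipschitz, and*

$$|\nabla q|^2\le\tfrac54\Delta U\quad\text{almost everywhere}. \tag{4}$$

*If $M(0)=0$, then for every $0<\varrho<1$,*

$$2\int_0^{2\pi}q(\varrho e^{i\theta})^2\,d\theta\le\int_{|\zeta|<\varrho}\Delta U. \tag{5}$$

*Proof. Regularity.* Near a point with $\|M\|_F\ge1$, the implicit function theorem gives a smooth solution of (2), allowing slightly negative values. The maximizer $t$ is its positive part. Near any other point, $t=0$. So $t$ is locally Lipschitz, and so is $q=t\|M^*M(I+tM^*M)^{-1}\|_F$.

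By the envelope theorem, $\nabla U=\nabla_\zeta L$ evaluated at $t(\zeta)$, which is also locally Lipschitz. Both $q$ and $\nabla U$ vanish on $\{t=0\}$, so their derivatives vanish almost everywhere on that set. It remains to prove (4) on $\{t>0\}$, where everything is smooth.

*Proof of (4).* Write $\partial=\partial/\partial\zeta$. After multiplying by constant unitary matrices, we may assume that $M=\operatorname{diag}(s_i)$ at the point in question. Put

$$y_i=ts_i^2,\qquad c_i=\frac{\sqrt t\,M'_{ii}}{1+y_i},\qquad Q_1=\Big(\sum_i|c_i|^2\Big)^{1/2},\qquad Q_2=\frac{q|\partial t|}t .$$

At fixed $t$,

$$L_{\zeta\bar\zeta}=t\operatorname{tr}\big[(I+tM^*M)^{-1}M'^*(I+tMM^*)^{-1}M'\big]\ge Q_1^2,\qquad L_{tt}=-q^2/t^2 .$$

Differentiating $L_t=1$ gives $L_{\zeta t}=-L_{tt}\,\partial t$. Therefore

$$U_{\zeta\bar\zeta}=L_{\zeta\bar\zeta}+L_{\zeta t}\,\bar\partial t\ge Q_1^2+Q_2^2 .$$

Next, $q^2=\operatorname{tr}g(tM^*M)$ with $g(y)=y^2/(1+y)^2$. Hence

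$$2q\,\partial q=\sum_i\frac{2y_i}{(1+y_i)^3}\Big(ts_iM'_{ii}+y_i\frac{\partial t}t\Big)=\sum_i\frac{2\sqrt{y_i}}{1+y_i}\,p_ic_i+\frac{\partial t}t\sum_i\frac{2p_i^2}{1+y_i}.$$

The right side has modulus at most $qQ_1+2qQ_2$. Thus $|\partial q|^2\le(Q_1/2+Q_2)^2\le\frac54U_{\zeta\bar\zeta}$. Multiplying by $4$ gives (4). In particular, $U$ is subharmonic.

*Proof of (5).* Write $M(\zeta)=\zeta\widetilde M(\zeta)$. The function $\widetilde U=\Psi(\varrho\widetilde M(\zeta))$ is subharmonic by (4). On $|\zeta|=\varrho$, the functions $U$ and $\widetilde U$ have the same maximizer $t$. Their outward normal derivatives on this circle therefore satisfy

$$\partial_nU=\partial_n\widetilde U+\frac2\varrho\sum_ip_i\ge\partial_n\widetilde U+\frac{2q^2}\varrho .$$

Integrate over the circle and apply Green's formula. The flux of $\widetilde U$ is nonnegative, which gives (5). $\square$

### A.4 Curvature forces an eigenvalue

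Let $M(\zeta)=M_{V'}(r/\zeta)$ and $M_0(\zeta)=M_V(r/\zeta)$. Both are holomorphic on the unit disc and vanish at $0$. They satisfy $M^*M\succeq M_0^*M_0$. Define $U$ and $q$ from $M$.

Rotate the variable $\zeta$ so that $\|M_0(\zeta_0)\|_F=\Phi_{(1+\epsilon)r}(V)$ at $\zeta_0=1/(1+\epsilon)$. Put

$$a=C\log(2/\epsilon)\sqrt\ell,\qquad S=\log(1+1/\epsilon).$$

*Step 1: the total curvature is large.* For $0\le s\le S$, consider the discs

$$D_s=\{1-e^{-s}(1-w):|w|\le1/2\}.$$

The disc $D_0$ is centered at $0$, and $D_S$ is centered at $\zeta_0$. Let $\bar q(s)$ be the average of $q$ over $D_s$. Let $\Omega=\bigcup_sD_s$ and $\mu=\int_\Omega\Delta U$.

By Lemma A.1, $q\ge(\|M_0\|_F-1)/\phi_r(V)$ everywhere. Since $\|M_0\|_F$ is subharmonic, the hypothesis gives $\bar q(S)\ge a$. At the other end, (5) gives $\bar q(0)^2\le\mu$.

The parametrization of $D_s$ moves each point at speed at most $\frac32e^{-s}$, and $D_s$ has area $\pi e^{-2s}/4$. By Cauchy–Schwarz, for almost every $s$,

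$$|\bar q'(s)|^2\le\frac9\pi\int_{D_s}|\nabla q|^2 .$$

A point of $D_s$ satisfies $\frac12e^{-s}\le|1-\zeta|\le\frac32e^{-s}$. Each point therefore belongs to $D_s$ for a set of $s$ of length at most $\log3$. By (4),

$$\int_0^S|\bar q'|^2\,ds\le\frac{45\log3}{4\pi}\,\mu\le4\mu .$$

It follows that $a\le\sqrt\mu+2\sqrt{S\mu}$, and so

$$\mu\ge\frac{a^2}{5(1+S)}. \tag{6}$$

*Step 2: a test function.* Fix a smooth $\psi_0\ge0$ that equals $1$ on $|w|\le3/4$ and has compact support in $|w|<1$. Let

$$\psi(\zeta)=\sum_{j=0}^{\lfloor10S\rfloor}\psi_0\big(1-e^{j/10}(1-\zeta)\big).$$

This function has compact support in the unit disc. If $\zeta\in D_s$ and $j=\lfloor10s\rfloor$, the $j$th argument has modulus at most $0.6$. So $\psi\ge1$ on $\Omega$. The $L^1$ norm of the Laplacian is invariant under rescaling of the plane, so $\|\Delta\psi\|_1\le C'(1+S)$ for an absolute constant $C'$.

*Step 3: comparison.* Let $\chi(\zeta)=\det(I-GM(\zeta))$ and $Z(\zeta)=\log|\chi(\zeta)|^2-U(\zeta)$. Let $\bar Z$ be the average of $|Z|$ under the density $|\Delta\psi|/\|\Delta\psi\|_1$. Jensen's inequality and Lemma A.2 give $\mathbb Ee^{\bar Z/14}\le11d$. With probability at least $1-\delta$, therefore,

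$$\bar Z\le14\log(11d/\delta)\le42\ell .$$

Suppose that this event holds and that $\rho(\widehat A)\le r$. We have $\chi(0)=1$ and

$$\det(zI-\widehat A)=\det(zI-A)\det(I-GM_{V'}(z)).$$

So $\chi$ has no zero in the unit disc, and $\log|\chi|^2$ is harmonic there. Consequently,

$$\mu\le\int\psi\,\Delta U=\int U\,\Delta\psi=-\int Z\,\Delta\psi\le42C'(1+S)\ell .$$

Since $1+S\le3\log(2/\epsilon)$, this contradicts (6) when $C$ is large enough. $\square$

## Appendix B. Proof of Theorem 1(b)

### B.1 Repeated passes through the same noise

**Lemma B.1.** *Let $0<\phi\le\Phi$. Suppose the complex matrices $M_1,\dots,M_k$ have Frobenius norm at most $\Phi$ and operator norm at most $\phi$. Then, for every $y\in\mathbb C^d$,*

$$\mathbb E\|M_kG\cdots M_1Gy\|^2\le\|y\|^2\prod_{j=1}^k(\Phi^2+3j\phi^2).$$

The proof compares with a Gaussian matrix of an effective dimension, an idea from Bandeira and van Handel (2016). A slightly stronger form of the count in Step 2 appears in Han (2025, Theorem 1.7). We include an argument for completeness.

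*Proof. Step 1: comparison.* Let $n=\lceil\Phi^2/\phi^2\rceil$. Expand the squared norm in coordinates, and apply Wick's formula to the $2k$ entries of $G$. A pairing $\pi$ identifies the row indices of paired entries, and likewise their column indices. Each index then occurs exactly twice among the remaining factors. The sum over indices thus splits into $c(\pi)$ cycles and one path from $y$ to $\bar y$.

Row and column indices alternate along a cycle, so each cycle has length $l\ge2$. Its value is the trace of a product of $l$ of the $M_j$, possibly transposed or conjugated. This has modulus at most $\Phi^2\phi^{l-2}\le n\phi^l$. A path of length $l$ contributes at most $\phi^l\|y\|^2$. The expectation is therefore at most

$$\phi^{2k}\|y\|^2\sum_\pi n^{c(\pi)}.$$

The same expansion with $M_j=I_n$ and $y=e_1$ shows that $\sum_\pi n^{c(\pi)}=\mathbb E\|G_n^ke_1\|^2$, where $G_n$ is an $n\times n$ Gaussian matrix.

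*Step 2: counting.* By Wick's formula, $\mathbb E\|G_n^ke_1\|^2$ counts the following configurations. There are two $k$-step walks in $[n]$ that start at $1$ and share an endpoint. Their $2k$ steps are paired, and paired steps use the same directed edge.

Traverse the first walk and then the second. Record the heads $a_1,\dots,a_k$ of the pairs in order of first appearance. Vertex $v$ is visited

$$n_v=2\,\#\{i:a_i=v\}+2\cdot\mathbf 1_{v=1}$$

times. Number these visits chronologically, and record a perfect matching of them. Two visits are matched if the steps leaving them are paired, or if they are the two final visits.

This record determines the configuration. At a nonfinal visit whose partner came earlier, repeat the partner's step. At any other nonfinal visit, move to the next unused $a_i$. With $g\sim\mathcal N(0,I_n)$, the number of configurations is thus at most

$$\sum_{a\in[n]^k}\prod_v(n_v-1)!!=\mathbb E\big[g_1^2\|g\|^{2k}\big]=\prod_{j=1}^k(n+2j).$$

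Finally, $\phi^2(n+2j)\le\Phi^2+3j\phi^2$. $\square$

### B.2 Control at all frequencies

Replacing $(A,B)$ by $(A/r,B/r)$, we may assume $r=1$. Write $\Phi=\Phi(V)$ and $\phi=\phi(V)$. Since $V'\preceq V$, we have $V'^{1/2}=\Theta V^{1/2}$ for some $\Theta$ with $\|\Theta\|_{\rm op}\le1$. Put $P(z)=M_V(z)G\Theta$, and let $R$ and $\widehat R$ be the resolvents of $A$ and $\widehat A$. Then

$$\det(zI-\widehat A)=\det(zI-A)\det(I-P),\qquad V^{1/2}\widehat R=(I-P)^{-1}V^{1/2}R. \tag{7}$$

If $\phi=0$, the claim follows at once. Otherwise let $g=1-\Phi\in(0,1)$ and $k=\lfloor g/(6\phi^2)\rfloor$. For large $C$, the hypothesis $g\ge C\phi\sqrt\ell$ gives

$$k\ge1,\qquad gk\ge C^2\ell/12,\qquad 1\le\sqrt d\,\phi+g\le2\sqrt d\,g .$$

For $j\le k$ we have $\Phi^2+3j\phi^2\le1-g/2$. Lemma B.1 therefore gives $\mathbb E\|P(z)^k\|_F\le\sqrt d\,e^{-gk/4}$ for $|z|=1$.

*Stability.* The entries of $P(z)^k$ lie in the $kd$-dimensional space of functions $p(z)/\det(zI-A)^k$ with $\deg p<kd$. Choose points $z_1,\dots,z_{kd}$ on the unit circle that maximize the modulus of the evaluation determinant of a basis. By Cramer's rule, every function $f$ in the space satisfies $f(z)=\sum_ic_i(z)f(z_i)$ on the circle, with $|c_i(z)|\le1$ independent of $f$. Hence, for large $C$,

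$$\mathbb E\max_{|z|=1}\|P(z)^k\|_F\le kd^{3/2}e^{-gk/4}\le\frac8gd^{3/2}e^{-gk/8}\le16d^2e^{-C^2\ell/96}\le\frac\delta4 .$$

By Markov's inequality and the maximum principle, with probability at least $1-\delta/2$ we have $\|P(z)^k\|_{\rm op}\le1/2$ for all $|z|\ge1$. On this event, (7) gives $\rho(\widehat A)<1$.

*Tracking.* On the same event,

$$V^{1/2}(\widehat R-R)=(I-P^k)^{-1}\sum_{j=1}^kP^jV^{1/2}R,\qquad\|(I-P^k)^{-1}\|_{\rm op}\le2.$$

The first factor in Lemma B.1 is at most $4\Phi^2$. For $|z|=1$, Minkowski's inequality therefore gives

$$\Big(\mathbb E\Big\|\sum_{j=1}^kP^jV^{1/2}R\Big\|_F^2\Big)^{1/2}\le2\Phi\sum_{j\ge0}(1-g/4)^j\,\|V^{1/2}R\|_F=\frac{8\Phi}g\|V^{1/2}R\|_F .$$

Square this bound, integrate over the circle, and apply Markov's inequality at level $\delta/2$. Parseval's identity for $R(z)=\sum_hA^hz^{-h-1}$, and likewise for $\widehat R$, gives the claim with constant $4\cdot64\cdot2/\delta=512/\delta$. $\square$

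## Appendix C. Remaining proofs

### C.1 Proof of Corollary 3.1 and of the memory bound

Let $\bar A=A+B\bar E$ and $R=(zI-A)^{-1}$. For $|z|\ge1$ we have $\|\bar ERB\|_{\rm op}\le\beta$. So $\bar A$ is stable, and

$$(zI-\bar A)^{-1}B=RB(I-\bar ERB)^{-1}.$$

For $r\ge1$, replacing $A$ by $\bar A$ thus multiplies $\Phi_r$ and $\phi_r$ by factors between $1/(1+\beta)$ and $1/(1-\beta)$.

Take $C_1=6C+2$, and note that $\omega\Phi=C_1\phi\sqrt\ell\log\tau$. Part (b) follows directly from Theorem 1(b) applied to $\bar A$. For part (a), apply Theorem 1(a) to $\bar A$ with $\epsilon=1/\tau$ and $r=1+1/\tau$. Since $(1+\beta)/(1-\beta)\le3$, it suffices that

$$\Phi-\phi-3C\phi\log(2\tau)\sqrt\ell\ge1+\beta .$$

This follows from $(1-\omega)\Phi\ge1+\beta$, because $\tau\ge2$ and $\ell\ge\log4$.

For the memory bound, let $\kappa=\max_{|z|=1}\|V^{1/2}R(z)V^{-1/2}\|_{\rm op}$. We have $\kappa\ge1$, since $zR(z)$ has mean $I$ on the circle. For $|z|=1$ and $\lambda\ge1$, the resolvent identity gives

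$$\|M_V(z)-M_V(\lambda z)\|_F\le(\lambda-1)\kappa\sqrt d\,\phi .$$

If $\tau=3\kappa\sqrt d$ and $\lambda=(1+1/\tau)^2$, the right side is at most $\phi$. $\square$

### C.2 Proof of Theorem 2

Near-isotropy of SGD noise is familiar from diffusion approximations (Mandt et al., 2017). Here it holds for each sequence of states.

By (1), $K_t-K^\star$ has mean $(K_0-K^\star)\Pi_t$ and independent Gaussian rows. Put $v=\eta\sigma^2/(2b)$. The common row covariance satisfies $V_0=0$ and

$$V_t=(I-\eta S_t)V_{t-1}(I-\eta S_t)+2v\eta S_t .$$

The matrices $Y_t=I-\Pi_t^\top\Pi_t$ satisfy $Y_0=0$ and the same recursion, with last term $2\eta S_t-\eta^2S_t^2$. That term lies between $2(1-\alpha)\eta S_t$ and $2\eta S_t$. By induction, $vY_t\preceq V_t\preceq vY_t/(1-\alpha)$. Since $\|\Pi_T\|_{\rm op}\le\alpha$,

$$(1-\alpha)vI\preceq V_T\preceq\frac v{1-\alpha}I .$$

Now $\Phi(vI)^2=\eta/\eta_c$. Apply Corollary 3.1 with $\beta=\alpha$, using the left bound for (a) and the right bound for (b). In (a), use also $1/(1-\alpha)\ge1+\alpha$. $\square$

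### C.3 Proof of Theorem 3

Let $V_0=\sigma^2\Sigma^{-1}/N$, so that $\Phi(V_0)^2=N_c/N$. The least-squares error has the law of $GV_0^{1/2}$. Part (b) is therefore Corollary 3.1(b) with $\beta=0$.

For (a), we use the following consequence of Jiang (2006, Theorem 1). For fixed $d$, the upper-left $d\times d$ block of a Haar orthogonal $m\times m$ matrix, multiplied by $\sqrt m$, converges in total variation to a standard Gaussian matrix. Choose $m_0\ge d$ so that the distance is at most $\delta$ for all $m\ge m_0$.

Pick $\theta\in(0,1)$ with $(1-\omega)\Phi(\theta V_0)\ge1$. Draw a random instance as follows. The rows of $K^\star$ are independent $\mathcal N(0,\frac\theta{1-\theta}V_0)$ vectors. Independently, $B=W^{1/2}Q$, where $Q$ consists of the first $d$ rows of a Haar orthogonal $m\times m$ matrix.

The data are independent of $Q$. Given the data, the rows of $K^\star$ are independent Gaussians with covariance $\theta V_0$. Condition on the data and on the learner's randomness. Its output then satisfies

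$$K-K^\star=D+G(\theta V_0)^{1/2},$$

where $D$ is fixed and $G$ is independent of $Q$. Factor $D=O\Lambda$, where $O\in\mathbb R^{m\times d}$ has orthonormal columns. The closed loop is

$$A+W^{1/2}\big(QO\Lambda+QG(\theta V_0)^{1/2}\big).$$

The matrix $QG$ is standard Gaussian and independent of $Q$. The matrix $QO$ has the law of the Haar block above. So the term in parentheses is within total variation $\delta$ of a centered Gaussian matrix with independent rows of covariance

$$V'=\theta V_0+\Lambda^\top\Lambda/m\succeq\theta V_0 .$$

By Corollary 3.1(a) with $\beta=0$, the output explodes at rate $1/\tau(\Sigma^{-1})$ with conditional probability at least $1-2\delta$. The same bound holds unconditionally, and hence on some fixed instance. $\square$

### C.4 Proof of Proposition 4.1

In an eigenbasis of $\Sigma$, the entries of $K_t-K^\star$ are independent Gaussian autoregressions

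$$e_t=ae_{t-1}+\eta n_t,\qquad a=1-\eta\lambda,\qquad \operatorname{Var}n_t=\sigma^2\lambda/b .$$

Their stationary autocovariance at lag $j$ is $a^{|j|}\eta\sigma^2/(b(2-\eta\lambda))$. Part (a) follows from

$$\gamma^2\sum_{i,j\ge0}(1-\gamma)^{i+j}a^{|i-j|}=\frac\gamma{2-\gamma}\cdot\frac{1+(1-\gamma)a}{1-(1-\gamma)a}.$$

In the tail average, $n_s$ has coefficient

$$c_s=\frac\eta{T-T_0}\sum_{t=\max(s,T_0+1)}^Ta^{t-s}.$$

These coefficients satisfy $0\le c_s\le1/(\lambda(T-T_0))$ and $\sum_sc_s\le1/\lambda$. The variance is therefore at most $\sigma^2/(b\lambda(T-T_0))$. The coefficient of $e_0$ lies in $[0,a^{T_0}]$. This proves (b). $\square$

### C.5 Proof of Proposition 4.2

*A frequency response that stays near the imaginary axis.* For an integer $p$, put $a_j=1-2^{-j}$ and

$$g(\zeta)=\sum_{j=1}^p\frac{2^{-j}\zeta}{1-a_j\zeta},\qquad h_0(\zeta)=\frac{g(i\zeta)-g(-i\zeta)}{2i}=\sum_{j=1}^p\frac{2^{-j}\zeta}{1+a_j^2\zeta^2}.$$

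At $\zeta=e^{i\theta}$ with $\sin\theta\ne0$, the imaginary part of the $j$th term of $g$ has modulus

$$\frac{2^{-j}|\sin\theta|}{|\zeta-a_j|^2}\le\min\Big\{2^j|\sin\theta|,\ \frac1{2^j|\sin\theta|}\Big\}.$$

These bounds sum to at most $4$. By the maximum principle, $|\operatorname{Im}g|\le4$ on the closed unit disc, and hence $|\operatorname{Re}h_0|\le4$ there. Also $|h_0(-i)|\ge p/2$, because $g(1)=p$ and $g(-1)<0$. Rescale $h_0$ to a function $h$ of maximum modulus $1$ on the disc. Then $|\operatorname{Re}h|\le8/p$.

*The system.* The function $h(1/z)$ is real rational and strictly proper, with $2p$ simple poles inside the unit disc. It therefore equals $c^\top(zI-A_1)^{-1}b_1$ for a real stable matrix $A_1$ of size $2p$ and real vectors $b_1,c$. Take

$$A=A_1\otimes I_n,\qquad B=b_1\otimes I_n,\qquad V=cc^\top\otimes I_n .$$

Then $d=2pn$, $\phi(V)=1$ and $\Phi(V)=\sqrt n$. The error $GV^{1/2}$ has the law of $G_n(c^\top\otimes I_n)$, where $G_n$ is $n\times n$. The loop fails to be stable only if $\det(I-h(\zeta)G_n)=0$ for some $|\zeta|\le1$. This requires an eigenvalue $\lambda$ of $G_n$ with $|\operatorname{Re}(1/\lambda)|\le8/p$.

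*Such an eigenvalue is unlikely.* Let $s$ be uniform on $[-s_0,s_0]$ and independent of $G_n$. The laws of $G_n$ and $G_n+sI$ are within total variation $s_0\sqrt n$. Conditioning on $G_n$ in the latter gives

$$\mathbb P\big(\text{some eigenvalue of }G_n\text{ has }|\operatorname{Re}\lambda|\le y\big)\le s_0\sqrt n+ny/s_0 .$$

For suitable $s_0\asymp n^{-1/2}$ and $y\asymp n^{-3/2}$, this is at most $0.005$. With probability at least $0.995$, all eigenvalues also satisfy $|\lambda|^2\le\|G_n\|_F^2\le200n^2$.

With probability at least $0.99$, then, every eigenvalue satisfies $|\operatorname{Re}(1/\lambda)|\ge c_0n^{-7/2}$ for an absolute constant $c_0>0$. Taking $p$ to be a sufficiently large constant multiple of $n^4$ completes the proof. $\square$
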